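# On the Speed of Credit Risk Convergence in Current Loans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Default rates of risky and safe borrowers approach each other as loans season. We prove that threshold models of default and prepayment force this convergence as exits accumulate, at a speed that can be read from the hazard rates. Thresholds and volatilities may vary arbitrarily over time. With Gaussian shocks and default alone, the probit distance between two loss curves never increases, which gives a sharp envelope for the hazard ratio. For given losses, a single crisis is the slowest way to erase differences in credit quality. If the best borrowers also prepay, the quality gap decays at a rate of at least four times the geometric mean of the default and prepayment hazards, and four is optimal. Exponential convergence persists for all log-concave shocks.

## 1 Introduction

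Consider two pools of automobile loans written in the same month, one subprime and one prime. In the first year, nobody would confuse their default rates. By the fourth year, it can be hard to tell the surviving borrowers apart. Lautier, Pozdnyakov and Yan (2022) document this pattern and name it *credit risk convergence*. They estimate that subprime and prime default hazards meet near month 42, although the loans remain underwater.

Their study leaves the mechanism open. Accumulated equity cannot be the explanation, and they ask whether the convergence is inherent in seasoning or a product of the filtering caused by COVID-19. Their convergence age also rests on a failure to reject equal hazards, so it does not certify that two risk bands are close.

We make two contributions. The first is a set of sharp laws for the speed of convergence. We work in the first-passage model, in which a borrower defaults when credit quality falls below one threshold and refinances when it rises above another (Black and Cox, 1976; for the two options as competing risks, see Deng, Quigley and Van Order, 2000). The thresholds are unobserved, and they move with amortization, depreciation and the economy. We show that they can be eliminated, together with the volatilities. For Gaussian shocks:

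1. With default alone, the two bands' survival curves never move apart on the probit scale. Their hazard ratio lies under an explicit envelope that tends to one as the pool is depleted.
2. Among all histories with the same survival probability, a single wave of defaults preserves the most memory of origination quality.
3. With both exits, the bound on the quality gap is multiplied each month by $(1-2\sqrt{\lambda^{01}\lambda^{02}})^2$, where $\lambda^{01}$ and $\lambda^{02}$ are the default and prepayment hazards.

A version of the third law holds for all log-concave shocks. The second contribution is to apply the third law to bound the value of a seasoned borrower's origination band, and to give an upper confidence limit for the convergence age.

The closest explanation in the literature is that of Aalen and Gjessing (2001), who trace converging hazards to quasi-stationarity in time-homogeneous first-passage models. Selection on a fixed frailty is another (Vaupel, Manton and Stallard, 1979). General convergence rates for processes conditioned on survival are known under mixing or coupling conditions (Champagnat and Villemonais, 2016; Del Moral and Villemonais, 2018; Champagnat, Strickler and Villemonais, 2023) and under log-concavity (Whiteley, 2017). For a fixed convex domain, Andrews and Clutterbuck (2011) obtain the sharp rate in terms of its diameter. These rates depend on the latent dynamics or geometry. To our knowledge, sharp rates that depend only on the exit hazards and hold for arbitrary moving boundaries are new.

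We borrow two main tools. One is the inequality of Ehrhard (1983), used along the heat flow as in Borell (2003). The other is the two-point comparison of Andrews and Clutterbuck (2011); see also Conforti (2023). The new steps are two comparison principles for the probit heat flow, an inequality that replaces the unobserved distance between thresholds by the two hazards, and a contraction property of truncation.

## 2 Model

### 2.1 Loan Outcomes and Defining Risk Bands

A borrower of origination quality $q$ has unobserved credit quality
$$Q_x=q+\varepsilon_1+\dots+\varepsilon_x \tag{1}$$
at loan age $x$. The shocks are independent, and $\varepsilon_1$ includes whatever the lender could not see at underwriting. In the *Gaussian model*, $\varepsilon_j\sim N(0,\sigma_j^2)$ with arbitrary $\sigma_j>0$, and we put $v_x=\sigma_1^2+\dots+\sigma_x^2$. In the *log-concave model*, the shocks have arbitrary log-concave densities.

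Fix intervals $J_j=(l_j,r_j)$ with $-\infty\le l_j<r_j\le\infty$. A loan is *current* at age $x$ if $Q_j\in J_j$ for all $j\le x$. At its first exit it defaults if $Q_j\le l_j$ and prepays if $Q_j\ge r_j$. The thresholds are unrestricted, so they absorb drift, collateral values and the realized macroeconomic path. Mean reversion, $Q_j=\rho_jQ_{j-1}+\varepsilon_j$ with $\rho_j>0$, reduces to (1) after division by $\rho_1\cdots\rho_j$. Exits independent of quality are treated as censoring, and their rates may differ by band.

Let $\lambda_q^{01}(x)$ and $\lambda_q^{02}(x)$ be the cause-specific hazards of default and prepayment. The survival probability is
$$S_q(x)=\prod_{j\le x}\{1-\lambda_q^{01}(j)-\lambda_q^{02}(j)\},$$
which we assume positive. Two risk bands $a$ and $b$ have origination qualities $q_a<q_b$ and share the shock laws and thresholds. We write subscripts $a,b$ for $q_a,q_b$. Section 3.4 allows band-specific thresholds.

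### 2.2 Measures of Convergence

Let $m_q(x)$ be the mean of $Q_x$ among current loans. The *quality gap* is $\Delta(x)=m_b(x)-m_a(x)$. Let $\mathrm{TV}(x)$ be the total variation distance between the two bands' laws of $Q_x$ among current loans.

Convolution with a log-concave density preserves the likelihood ratio order (Karlin, 1968), and so does restriction to an interval. The law of $Q_x$ among current loans, before or after the month-$x$ exits, therefore increases in that order with $q$. The law after the exits also increases with each threshold. In particular, $\lambda_q^{01}$ is nonincreasing in $q$, $\lambda_q^{02}$ is nondecreasing in $q$, and $\mathrm{TV}(x)$ is attained on a half-line.

Throughout, $\zeta$ is standard normal with density $\phi$ and distribution function $\Phi$. Define
$$G_q(x)=\Phi^{-1}(S_q(x)),\qquad w=\phi/\Phi,\qquad V(g)=\operatorname{Var}(\zeta\mid\zeta>-g)=1-w(g)\{g+w(g)\}.$$
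The function $V$ increases from $0$ to $V(\infty)=1$ (Sampford, 1953).

## 3 Credit Risk Convergence

This section presents the laws. Appendix A states them formally, and Appendix B proves them. Sections 3.1 to 3.3 concern the Gaussian model.

### 3.1 Loss Curves

Suppose prepayment is unrelated to quality, so that $r_j=\infty$ and $1-S_q$ is the net cumulative loss curve. This is the natural case when bands prepay at similar rates, as Lautier et al. (2022) report. Proposition 1 shows that
$$d(x)=G_b(x)-G_a(x)\ \text{ is nonincreasing in } x, \tag{2}$$
and consequently
$$1\le\frac{\lambda_a^{01}(x+1)}{\lambda_b^{01}(x+1)}\le\frac{w(G_a(x))}{w(G_b(x))}. \tag{3}$$
Neither statement involves an unknown parameter, so both can be tested on loss curves observed from origination. They also show that proportional default hazards cannot persist as the pool is depleted, whatever the threshold does.

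### 3.2 Impact of a Crisis

One might suspect that a crisis creates convergence especially efficiently. For the quality gap, the opposite holds. Proposition 2 shows that, for any thresholds,
$$0\le\frac{\partial m_q(x)}{\partial q}\le V(G_q(x)), \tag{4}$$
with equality on the right when all exits are defaults in a single month. The same losses spread over calm months would thus erase at least as much of the origination difference.

As $S\to0$, we have $V(\Phi^{-1}(S))\sim1/\{2\log(1/S)\}$. With one exit, the best general guarantee is therefore the reciprocal of twice the cumulative hazard.

### 3.3 Competing Risks

A second exit makes the guarantee exponential. Using the hazards of either band, or of any other origination quality, define
$$\Gamma(x)=\prod_{j\le x}\Big\{1-2\sqrt{\lambda^{01}(j)\lambda^{02}(j)}\Big\}. \tag{5}$$
Proposition 3 shows that
$$\Delta(x)\le(q_b-q_a)\,\Gamma(x)^2,\qquad \mathrm{TV}(x)\le\frac{q_b-q_a}{\sqrt{2\pi v_x}}\,\Gamma(x). \tag{6}$$
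In particular, the fraction of the gap that remains is at most $\exp\{-4\sum_j\sqrt{\lambda^{01}(j)\lambda^{02}(j)}\}$. The second bound can also be made fully observable when $l_1$ is finite, because
$$\frac{q_b-q_a}{\sqrt{v_x}}\le\frac{q_b-q_a}{\sigma_1}=\Phi^{-1}(\lambda_a^{01}(1))-\Phi^{-1}(\lambda_b^{01}(1)).$$
Table 1 illustrates the three laws.

**Table 1: Convergence Guarantees.** The hazard ratio row assumes default alone and $S_b=0.99$ at the age when $S_a=0.9$. The last row assumes equal default and prepayment hazards, so that $\Gamma=S$.

| Survival $S$ (riskier band) | 0.9 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|
| Hazard ratio bound, (2) and (3) | 7.2 | 2.9 | 2.1 | 1.8 |
| Bound on $\partial m/\partial q$, any exits, (4) | 0.71 | 0.36 | 0.22 | 0.17 |
| Bound on $\partial m/\partial q$, balanced exits, (6) | 0.81 | 0.25 | 0.04 | 0.01 |

### 3.4 Additional Sensitivity Analysis

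*Non-Gaussian shocks.* In the log-concave model, Proposition 4 gives
$$\Delta(x)\le(q_b-q_a)\prod_{j\le x}\big[1-2\min\{\lambda_b^{01}(j),\lambda_a^{02}(j)\}\big]^{1/4}. \tag{7}$$
We do not claim that the exponent $1/4$ is optimal. Both exits are needed, however. If $\varepsilon_1$ is uniform and a single default threshold cuts into both bands, exactly half the gap remains, however few loans survive.

*Transitory shocks.* Exits may also respond to noise that is not carried forward. Proposition 3(ii) gives the corresponding form of (6).

*Band-specific contracts.* In the Gaussian model, suppose each threshold of band $b$ exceeds that of band $a$ by an amount in $[0,\delta]$, where $\delta\le q_b-q_a$. With $\Gamma$ computed from band $a$,
$$0\le\Delta(x)\le\delta+(q_b-q_a-\delta)\,\Gamma(x)^2 .$$
To see this, raise band $b$'s thresholds to those of band $a$ plus $\delta$, which can only raise $m_b$. Then translate by $-\delta$ and apply (6). A gap that persists is thus due to the contracts and not to origination quality.

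## 4 Financial Implications

### 4.1 Lender Profitability Analysis

A lender may offer a current borrower a new loan on any terms. Suppose its present value is a function of the borrower's present and future quality, with values in an interval of length $R$. By the Markov property, the expected present values in the two bands differ by at most $R\cdot\mathrm{TV}(x)$. Hence (6) bounds the premium that origination quality can justify on any refinancing product, under any future path of the economy.

### 4.2 Consumer Perspectives

For a tolerance $\epsilon\in(0,1)$, let the *convergence age* $x_\epsilon$ be the first age from which $\Delta(x)\le\epsilon(q_b-q_a)$ holds permanently. By (6), $x_\epsilon$ is no later than the first age with $\Gamma(x)^2\le\epsilon$. For illustration, monthly hazards of 1.4% and 1.6% give $x_{0.1}\le38$. This calculation counts only prepayments driven by quality.

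Omitting ages from (5) only increases $\Gamma$, so the bound remains valid for left-truncated loans sampled from securitizations. Lemma 1 converts the estimated hazards into an upper confidence limit for $x_\epsilon$. Scarce data widen that limit, whereas they make overlapping confidence intervals appear sooner.

## 5 Conclusion

In threshold models, credit risk convergence requires neither positive equity nor a crisis. Default alone produces slow convergence, with a sharp envelope determined by the loss curves. Default and quality-driven prepayment together produce exponential convergence, at a rate bounded below by their hazards. We have not fitted the model to loan data. Testing (2), and measuring the share of prepayments driven by quality, are the natural next steps.

# Appendix

## A Convergence Properties

**Proposition 1** (Loss Curves). *In the Gaussian model with all $l_j$ finite and all $r_j=\infty$, statements (2) and (3) hold for $x\ge1$. If $S_a(x)\to0$, the hazard ratio in (3) is at most*
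$$1+\frac{d(1)+o(1)}{\sqrt{2\log(1/S_a(x))}}.$$
*For given $S_a(x)<S_b(x)$, the upper bound in (3) cannot be lowered.*

**Proposition 2** (A Crisis Is the Slowest Filter). *In the Gaussian model, (4) holds for all thresholds, $q$ and $x$. The upper bound is attained when exactly one threshold up to age $x$ is finite. If all $r_j=\infty$, then $\Delta(x)\le(q_b-q_a)V(G_b(x))$.*

**Proposition 3** (Geometric Mean Law). *Consider the Gaussian model with arbitrary thresholds, and compute $\Gamma$ from any one origination quality.*

*(i) Both bounds in (6) hold. Neither power of $\Gamma$ can be increased, even at the cost of a constant factor.*

*(ii) Suppose the month-$j$ thresholds apply to $Q_j+\eta_j$, where the $\eta_j\sim N(0,\tau_j^2)$ are independent of each other and of the shocks. Let $c_j=\sup_y\Pr(y+\eta_j\in J_j)$. Then (6) holds with the $j$th factor of $\Gamma$ replaced by $\min\{1,(1-2\sqrt{\lambda^{01}(j)\lambda^{02}(j)})/c_j\}$.*

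**Proposition 4** (Log-Concave Shocks). *In the log-concave model, (7) holds for all thresholds and all $x$.*

**Lemma 1** (Confidence Limit). *In the Gaussian model, sample i.i.d. loans from one band, with truncation and censoring independent of lifetime and cause. On a fixed range of ages, suppose both hazards and the probability of being at risk are positive. Let $N_j$ be the number at risk and $\hat\lambda^{0i}(j)$ the observed exit fractions. With products and sums over observed ages $j\le x$, let $\hat\Gamma$ be the plug-in version of (5), and put*
$$\Gamma^+(x)=\hat\Gamma(x)\exp\Bigg\{\Phi^{-1}(1-\alpha)\Bigg[\sum_j\frac{\hat\lambda^{01}+\hat\lambda^{02}-4\hat\lambda^{01}\hat\lambda^{02}}{N_j\big(1-2\sqrt{\hat\lambda^{01}\hat\lambda^{02}}\big)^2}\Bigg]^{1/2}\Bigg\}.$$
*Let $\hat x$ be the first observed age from which $(\Gamma^+)^2\le\epsilon$ at all remaining observed ages, or $\infty$ if there is none. Then $\liminf\Pr(x_\epsilon\le\hat x)\ge1-\alpha$ as the sample grows.*

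*Proof.* See Appendix B for all five statements.

## B Proofs: Section 3

An infinite threshold is a limit of finite ones, and the quantities in Propositions 2 to 4 converge along that limit. In proving those bounds we take all thresholds finite. Write $P_tf(y)=\mathbf E f(y+\sqrt t\,\zeta)$. We use that $P_t$ preserves log-concavity (Prékopa, 1973).

### B.1 Preliminaries

**Lemma 2** (Maximum Principle). *Let $O$ be the line or a closed half-plane. Let $Z$ be continuous on $[0,T]\times O$, of at most linear growth, and smooth in the interior for $t>0$. Suppose*
$$Z_t\le\mathcal AZ+\beta\cdot\nabla Z+cZ,$$
*where $\mathcal A$ is a nonnegative combination of pure second derivatives with constant coefficients, $|\beta|\le C(1+|y|)$, and $c\le0$. If $Z\le0$ at $t=0$ and on $\partial O$, then $Z\le0$.*

*Proof.* Put $h=e^{Kt}(1+|y|^2)$, with $K$ so large that $\mathcal Ah+\beta\cdot\nabla h<Kh$. At a first zero of $Z-\epsilon h$ we would have $Z>0$ and
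$$0\le(Z-\epsilon h)_t\le\epsilon(\mathcal Ah+\beta\cdot\nabla h-Kh)<0 .$$
So $Z<\epsilon h$ for every $\epsilon>0$. ∎

For $G_0:\mathbb R\to[-\infty,\infty]$, define the *probit flow* by $u=P_t\Phi(G_0)$ and $G=\Phi^{-1}(u)$. When $0<u<1$, the heat equation gives
$$G_t=\tfrac12G_{yy}-\tfrac12GG_y^2. \tag{8}$$
We need two facts. Both use $u(t,y)=\Pr\{\zeta'<G_0(y+\sqrt t\,\zeta)\}$, where $\zeta'$ is an independent standard normal.

**(F1)** If $G_0$ is concave, so is $G(t,\cdot)$. Indeed, Ehrhard's inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets, where $\gamma$ is standard Gaussian measure. Here $u(t,y)$ is the measure of a translate of a fixed convex set.

**(F2)** $G(t,\cdot)$ is $t^{-1/2}$-Lipschitz, and it is $L$-Lipschitz if $G_0$ is. By the Neyman–Pearson lemma, shifting a standard normal variable by $h$ changes the probit of the probability of any event by at most $|h|$. Apply this to $\zeta$ for the first claim and to $\zeta'$ for the second.

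### B.2 Proof of Proposition 1

Call a pair of Lipschitz functions $(G^1,G^2)$ *ordered* if $G^1$ is concave and nondecreasing and $R=G^1-G^2$ is nonnegative and nondecreasing. We claim that the probit flow preserves ordered pairs.

By (F1), (F2) and the positivity of $P_t$, only the monotonicity of $R$ needs proof. From (8),
$$R_t=\tfrac12R_{yy}+\beta R_y-kR,\qquad \beta=-\tfrac12G^2\,(G^1_y+G^2_y),\qquad k=\tfrac12(G^1_y)^2 .$$
By (F2), $\beta$ has linear growth. Because $G^1$ is concave and nondecreasing, $k$ is nonincreasing in $y$. On the half-plane $y\le y'$, the function $Z=R(t,y)-R(t,y')$ satisfies
$$Z_t=\tfrac12(Z_{yy}+Z_{y'y'})+\beta(y)Z_y+\beta(y')Z_{y'}-k(y)Z-\{k(y)-k(y')\}R(y').$$
The last term, with its sign, is nonpositive, and $Z=0$ on the diagonal. Lemma 2 gives $Z\le0$, which proves the claim.

Now let $G^1_j(y)$ and $G^2_j(y)$ be the probits of the probabilities of staying current through ages $x$ and $x+1$, for a loan current at age $j$ with $Q_j=y$. For $K\ge1/\sigma_{x+1}$, the pair
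$$K(y-l_x),\qquad \min\{K(y-l_x),\ (y-l_{x+1})/\sigma_{x+1}\}$$
is ordered. Run the flow for time $\sigma_x^2$ and let $K\to\infty$. This shows that $(G^1_{x-1},G^2_{x-1})$ is ordered.

If $(G^1_j,G^2_j)$ is ordered, it remains so after $K(l_j-y)_+$ is subtracted from both entries. Running the flow for time $\sigma_j^2$ and letting $K\to\infty$ shows that $(G^1_{j-1},G^2_{j-1})$ is ordered. At $j=0$ we find that $G_q(x)-G_q(x+1)$ is nondecreasing in $q$. This is (2).

For (3), put
$$H_q=-\log\{1-\lambda_q^{01}(x+1)\}=\int_{G_q(x+1)}^{G_q(x)}w(g)\,dg,\qquad \mu(g)=g+w(g).$$
Then $(\log w)'=-\mu$ and $\mu'=V>0$, so $w(g+d)/w(g)$ decreases in $g$ for $d=d(x)>0$. By (2),
$$H_b\ge\int_{G_a(x+1)}^{G_a(x)}w(g+d)\,dg\ge H_a\,\frac{w(G_b(x))}{w(G_a(x))}.$$
Section 2.2 gives $H_a\ge H_b$. Since $(1-e^{-H})/H$ decreases, the hazard ratio lies between $1$ and $H_a/H_b$, which proves (3).

The logarithm of the upper bound is $\int_{G_a}^{G_b}\mu\le d(1)\,\mu(G_a(x)+d(1))$. The asymptotic statement follows from $\mu(g)\sim1/|g|$ as $g\to-\infty$ and $|G_a|\sim\sqrt{2\log(1/S_a)}$.

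For sharpness, take increasing thresholds and let $\sigma_j\to0$ for $j\ge2$. In the limit $G_q(x)=(q-l_x)/\sigma_1$, and the hazard ratio tends to the upper bound as $l_{x+1}\downarrow l_x$. ∎

### B.3 Proof of Proposition 2

Let $G_0$ be concave and Lipschitz, and let $\kappa_0$ be $C^1$ with $0\le\kappa_0'\le V(G_0)$. Put
$$\kappa=P_t\{\kappa_0\Phi(G_0)\}/u,\qquad M=\kappa_y,\qquad \beta=(\log u)_y=w(G)G_y .$$
We claim that $0\le M\le V(G)$.

By (F2), $\beta$ has linear growth, and by log-concavity $\beta_y\le0$. Let $Y$ have density proportional to $\Phi(G_0(\cdot))\phi((\cdot-y)/\sqrt t)$. Then $M=\operatorname{Cov}(\kappa_0(Y),Y)/t$ and $\operatorname{Var}Y=t+t^2\beta_y\le t$, so $0\le M\le1$. Also
$$M=\mathbf E\kappa_0'(Y)+\operatorname{Cov}(\kappa_0(Y),\beta(0,Y)),$$
so $M\to\kappa_0'$ locally uniformly as $t\to0$. The heat equation gives $\kappa_t=\frac12\kappa_{yy}+\beta\kappa_y$. Hence $\mathcal LM=0$, where
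$$\mathcal LN=N_t-\tfrac12N_{yy}-\beta N_y-\beta_yN .$$
Using (8),
$$\mathcal L\{V(G)\}=-\tfrac12G_y^2\,\{V''+(G+2w)V'+2w'V\}-wV\,G_{yy}.$$
From $w'=-w\mu$ and $\mu'=1-w\mu=V$ we obtain $\mu''+(g+2w)\mu'=\mu$. Differentiating this identity shows that the expression in braces vanishes. By (F1), $\mathcal L\{V(G)\}\ge0$. Lemma 2, applied to $M-V(G)$, proves the claim.

Now fix $x$. For a loan current at age $j$ with $Q_j=y$, let $G_j(y)$ be the probit of the probability of being current at $x$. Let $\kappa_j(y)$ be the mean of $Q_x$ given that event. We show by backward induction that $G_j$ is concave and $0\le\kappa_j'\le V(G_j)$. At $j=x$ we have $G_x\equiv\infty$ and $\kappa_x(y)=y$.

For the induction step, put
$$G^K(y)=\min\{G_j(y),\ K(y-l_j),\ K(r_j-y)\}.$$
This function is concave and Lipschitz. Let $\kappa^K$ have derivative $\min\{\kappa_j',V(G^K)\}$ and agree with $\kappa_j$ at a fixed point of $J_j$. The claim applies to $(G^K,\kappa^K)$.

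As $K\to\infty$, we have $\Phi(G^K)\to\mathbf 1_{J_j}\Phi(G_j)$ almost everywhere. The $\kappa^K$ are 1-Lipschitz and converge to $\kappa_j$ on $J_j$. The flows at time $\sigma_j^2$ therefore converge, with their derivatives, to $G_{j-1}$ and $\kappa_{j-1}$. This completes the induction, and $j=0$ gives (4).

If $l_j$ is the only finite threshold, then $G_q=(q-l_j)/\sqrt{v_j}$ and $m_q=q+\sqrt{v_j}\,w(G_q)$. Thus $\partial_qm_q=1+w'(G_q)=V(G_q)$. The case of an upper threshold is symmetric. The last statement follows by integrating (4), because $G_q$ increases with $q$ when all $r_j=\infty$. ∎

### B.4 Proof of Proposition 3

Let $\mathcal C$ be the class of positive $C^1$ functions $f$ for which $(\log f)'$ is nonincreasing and Lipschitz. It is closed under products and under $P_t$. For the latter, $(\log P_tf)''$ is a weighted mean of $(\log f)''$ plus a variance, and it is nonpositive.

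For $f,\bar f\in\mathcal C$ with $\bar f$ even, write $f\prec\bar f$ if
$$(\log f)'(m+z)-(\log f)'(m-z)\le2(\log\bar f)'(z)\qquad(m\in\mathbb R,\ z\ge0).$$
This relation is preserved by products, and by translating $f$. The next lemma is the one-dimensional comparison of Andrews and Clutterbuck (2011, Theorems 2.1 and 4.1). We include a proof on the whole line.

**Lemma 3.** *If $f\prec\bar f$, then $P_tf\prec P_t\bar f$. Suppose also that $\kappa_0,\bar\kappa_0$ are continuous with linear growth, that $\bar\kappa_0$ is odd and nondecreasing, and that*
$$\kappa_0(m+z)-\kappa_0(m-z)\le2\bar\kappa_0(z)\qquad(m\in\mathbb R,\ z\ge 0).$$
*Then $\kappa=P_t(f\kappa_0)/P_tf$ and $\bar\kappa=P_t(\bar f\bar\kappa_0)/P_t\bar f$ have the same properties.*

*Proof.* Let $\beta=(\log P_tf)_y$ and $\bar\beta=(\log P_t\bar f)_y$. Both solve $\beta_t=\frac12\beta_{yy}+\beta\beta_y$ and have linear growth. Put
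$$D=\tfrac12\{\beta(m+z)-\beta(m-z)\},\qquad E=\tfrac12\{\beta(m+z)+\beta(m-z)\}.$$
Then $Z=D-\bar\beta(z)$ vanishes at $z=0$ and satisfies
$$Z_t=\tfrac12Z_{zz}+EZ_m+DZ_z+\bar\beta_zZ .$$
Since $\bar\beta_z\le0$, Lemma 2 gives $Z\le0$.

Next, $\kappa(t,y)$ is the mean of $\kappa_0$ under a law with mean $y+t\beta$ and variance at most $t$. So $\kappa$ has linear growth, and likewise $\bar\kappa$. The function $\bar\kappa$ is odd, and it is nondecreasing by the likelihood ratio order. Finally, $H=\frac12\{\kappa(m+z)-\kappa(m-z)\}-\bar\kappa(z)$ vanishes at $z=0$ and satisfies
$$H_t=\tfrac12H_{zz}+EH_m+DH_z+Z\bar\kappa_z .$$
The last term is nonpositive, so Lemma 2 gives $H\le0$. ∎

The following inequality brings in the hazards.

**Lemma 4.** *Let $f\prec\bar f$ be probability densities, with $f$ smooth and strictly log-concave, and let $F$ be the distribution function of $f$. For all $m\in\mathbb R$ and $z\ge0$,*
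$$\sqrt{F(m-z)\{1-F(m+z)\}}\le\int_z^\infty\bar f .$$

*Proof.* Let $\Theta(z)$ be the maximum of the left side over $m$. Then $\Theta(0)=\frac12$ and $\Theta(\infty)=0$. At the maximizer, with $y=m-z$ and $y'=m+z$,
$$f(y)/F(y)=f(y')/\{1-F(y')\}=:\eta .$$
Strict log-concavity gives $A=\eta-(\log f)'(y)>0$ and $B=\eta+(\log f)'(y')>0$. By the implicit function theorem, $y$, $y'$ and $\eta$ are differentiable in $z$, with
$$(\log\eta)_z=-A\,y_z=B\,y'_z,\qquad y'_z-y_z=2 .$$
Hence $(\log\eta)_z=2AB/(A+B)\le(A+B)/2$. Also $-\Theta'=\eta\Theta$. Therefore
$$\{\log(-\Theta')\}'\le\tfrac12(A+B)-\eta=\tfrac12\{(\log f)'(y')-(\log f)'(y)\}\le(\log\bar f)'(z).$$
So $-\Theta'/\bar f$ is nonincreasing on $(0,\infty)$. Both $-\Theta'$ and $\bar f$ have integral $\frac12$ there. It follows that $\Theta(z)=\int_z^\infty(-\Theta')\le\int_z^\infty\bar f$. ∎

We prove (ii) with all $\tau_j>0$. The bounds in (i) follow by letting $\tau_j\to0$.

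Let $e_j$ be the half-length of $J_j$, and define
$$g_j(y)=\Pr(y+\eta_j\in J_j),\qquad \bar g_j(y)=\Pr(|y+\eta_j|<e_j).$$
Then $c_j=\bar g_j(0)$. The function $f_K=\exp\{-K(|y|-e_j)_+^2\}$ satisfies $f_K\prec f_K$. Applying Lemma 3 and letting $K\to\infty$ gives $\bar g_j\prec\bar g_j$. Since $g_j$ is a translate of $\bar g_j$, also $g_j\prec\bar g_j$.

Call the model with intervals $(-e_j,e_j)$ the *centered model*. Let $\bar S_j$ be its survival probability from $q=0$.

*Step 1: the hazards bound $\bar S_x$.* Start the original model from the quality used to compute $\Gamma$, and the centered model from $0$. The two densities of $Q_1$ are related by $\prec$. Each later operation is a convolution or a multiplication by $g_j$ and $\bar g_j$.

By Lemma 3, the densities of $Q_j+\eta_j$ among loans current at $j-1$ are related by $\prec$. They are smooth and strictly log-concave, since the initial Gaussian density is strongly log-concave. Lemma 4, with $z=e_j$ and $m$ the midpoint of $J_j$, gives
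$$\bar S_j/\bar S_{j-1}\le1-2\sqrt{\lambda^{01}(j)\lambda^{02}(j)} .$$
Trivially $\bar S_j/\bar S_{j-1}\le c_j$ as well. With $c=\prod_{j\le x}c_j$, the ratio $\bar S_x/c$ is therefore at most the modified $\Gamma(x)$ of (ii).

*Step 2: reduction to the centered model.* Let $(\kappa,\bar\kappa)$ satisfy the conditions of Lemma 3. Apply that lemma backward from age $x$, starting with $g_x\prec\bar g_x$. Divide the resulting inequality by $2z$ and let $z\to0$. For every $q$, this gives
$$\partial_q\,\mathbf E_q[\kappa(Q_x)\mid\text{current}]\le\partial_z\,\bar{\mathbf E}_z[\bar\kappa(Q_x)\mid\text{current}]\big|_{z=0}, \tag{9}$$
where $\bar{\mathbf E}$ refers to the centered model.

*Step 3: passage to three dimensions.* For even $F$, the function $P_t\{yF(y)\}(z)/z$ is the three-dimensional heat flow of the radial function $F(|\cdot|)$. Let $W$ be a walk in $\mathbb R^3$ from the origin whose coordinates are independent copies of (1) with $q=0$. Let $\Psi$ be the density of $W_x$ weighted by $\prod_{j\le x}\bar g_j(|W_j|)$; it is radial. The right side of (9) then equals
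$$\frac1{\bar S_x}\int_{\mathbb R^3}\frac{\bar\kappa(|y|)}{|y|}\,\Psi(y)\,dy. \tag{10}$$

Put $\chi=-(\log\bar g_j)'$. The relation $\bar g_j\prec\bar g_j$ gives $\chi(y)+\chi(y')\ge2\chi((y+y')/2)$ for $y,y'\ge0$. So $\chi$ is convex on $[0,\infty)$ with $\chi(0)=0$, and $\chi(y)/y$ is nondecreasing. Hence $s\mapsto\log\{c_j/\bar g_j(\sqrt s)\}$ is convex and vanishes at $0$, and it is therefore superadditive. That is,
$$\bar g_j(|y|)\le c_j^{-2}\,\bar g_j(y_1)\bar g_j(y_2)\bar g_j(y_3).$$
By independence of the coordinates,
$$\Psi(y)\le c^{-2}\,\bar p(y_1)\bar p(y_2)\bar p(y_3),$$
where $\bar p$ is the sub-density of $Q_x$ on current loans in the centered model. It satisfies $\int\bar p=\bar S_x$ and $\bar p(0)\le c/\sqrt{2\pi v_x}$.

For $\kappa(y)=\bar\kappa(y)=y$, expression (10) is at most $(\bar S_x/c)^2$. Integrating over $q$ proves the first bound.

For the second, take $\kappa(y)=\Phi((y-y_0)/\epsilon)$ and $\bar\kappa(z)=\Phi(z/\epsilon)-\frac12\le\frac12$. Since $\Psi$ is radial,
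$$\int_{\mathbb R^3}\frac{\Psi(y)}{2|y|}\,dy=\int_{\mathbb R^2}\Psi(y_1,y_2,0)\,dy_1dy_2\le\frac{\bar S_x^2}{c\sqrt{2\pi v_x}} .$$
So (10) is at most $(\bar S_x/c)/\sqrt{2\pi v_x}$. Integrate over $q$, let $\epsilon\to0$, and maximize over $y_0$.

*Sharpness.* Take $x=1$, $\sigma_1=1$, $J_1=(-t,t)$ and $q_a=0$, so that $\Gamma=2\Phi(t)-1$. As $q_b\downarrow0$ and then $t\downarrow0$,
$$\frac{\Delta}{q_b}\to\operatorname{Var}(\zeta\mid|\zeta|<t)\sim\frac\pi6\,\Gamma^2,\qquad \frac{\mathrm{TV}}{q_b}\to\tfrac12\mathbf E\big(|\zeta|\,\big|\,|\zeta|<t\big)\sim\frac\pi4\,\frac{\Gamma}{\sqrt{2\pi}} .$$
The same limits arise with arbitrarily small monthly hazards, by narrowing the interval over many months while the later variances tend to zero. ∎

### B.5 Proof of Proposition 4

For a density $p$ and an interval $I$, the *tilts of $p$ on $I$* are the densities proportional to $\mathbf 1_I(y)e^{\theta y}p(y)$, for $\theta\in\mathbb R$.

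**Lemma 5** (Truncation Contracts). *Let $p$ be a smooth positive log-concave density with Gaussian tails. Let $J=(l,r)$ be bounded, and let $h$ be the smaller of the $p$-masses on its two sides. Let $p_J$ be any tilt of $p$ on $J$, and let $p_{\mathbb R}$ be the tilt on $\mathbb R$ with the same mean. For every nondecreasing $s$ with finite covariances,*
$$\operatorname{Cov}_{p_J}(s(Y),Y)\le(1-2h)^{1/4}\operatorname{Cov}_{p_{\mathbb R}}(s(Y),Y).$$

*Proof.* Translate so that the common mean is $0$. For each interval $I\supset J$, let $p_I$ be the unique tilt on $I$ with mean $0$, and put $T_I(z)=\int_z^\infty y\,p_I(y)\,dy\ge0$. The covariance under $p_I$ equals $\int T_I\,ds$. It thus suffices to prove $T_J\le(1-2h)^{1/4}T_{\mathbb R}$.

*Step 1: the ratio $T_J/T_{\mathbb R}$ is largest at $0$.* The function $\omega=p_J/p_{\mathbb R}$ is exponential on $J$. By reflection, assume it is nonincreasing there. Let $\rho=T_J(0)/T_{\mathbb R}(0)$.

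For $z\ge0$, the ratio is the average of $\omega$ over $(z,\infty)$ with weights $y\,p_{\mathbb R}(y)$. It is therefore at most $\rho$, and $\rho\le\omega(0)$. For $l<z<0$, we have $\omega\ge\rho$ on $(z,0)$, so
$$T_J(z)=\rho T_{\mathbb R}(0)-\int_z^0|y|\,\omega\,p_{\mathbb R}\le\rho T_{\mathbb R}(z).$$
For $z\le l$, $T_J(z)=0$.

*Step 2: moving one endpoint.* Let $I$ be bounded with left endpoint $-\gamma$. Under $p_I$, put
$$A=\mathbf EY_+=\mathbf EY_-=T_I(0),\qquad U_\pm=\mathbf EY_\pm^2,\qquad p_+=\Pr(Y>0).$$
Move the left endpoint inward so as to remove $p_I$-mass $d\nu$. To keep total mass $1$ and mean $0$, the remaining density is multiplied, to first order, by $1+\{1-\gamma y/(U_++U_-)\}\,d\nu$. Hence
$$d\log A=-\Big\{\frac{\gamma U_+}{A(U_++U_-)}-1\Big\}\,d\nu. \tag{11}$$

We claim that $p_I(y)/|y|$ is nonincreasing in $|y|$ on each side of $0$. Suppose instead that $(\log p_I)'(y)>1/y$ at some $y>0$. By log-concavity, $y-Y$ given $Y<y$ is strictly stochastically smaller than an exponential variable of mean $y$. This forces $\mathbf EY>0$, a contradiction. The negative side is symmetric.

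On each side, the conditional law of $|Y|$ is therefore a mixture of the densities $2y/t^2$ on $(0,t)$ (cf. Olkin and Savage, 1970). These have mean $2t/3$ and second moment $t^2/2$, and $t\le\gamma$ on the negative side. Using Jensen's inequality on the positive side,
$$A\le\tfrac23\gamma(1-p_+),\qquad U_-\le\tfrac34\gamma A,\qquad U_+\ge\frac{9A^2}{8p_+}.$$
Consequently
$$\frac{A(U_++U_-)}{\gamma U_+}=\frac A\gamma+\frac{AU_-}{\gamma U_+}\le\tfrac23(1-p_+)+\tfrac23p_+=\tfrac23 .$$
By (11), $d\log A\le-\frac12\,d\nu$. The same holds at the right endpoint.

*Step 3: integration.* Let $I_\epsilon$ be the interval that omits $p$-mass $\epsilon$ on each side, for $0<\epsilon\le h$. On $I_\epsilon$, the ratio of $p_{I_\epsilon}$ to $p/(1-2\epsilon)$ is monotone with average one. It is thus at least one at an endpoint.

Increasing $\epsilon$ by $d\epsilon$ therefore removes $p_{I_\epsilon}$-mass at least $d\epsilon/(1-2\epsilon)$. As $\epsilon\to0$, $T_{I_\epsilon}(0)\to T_{\mathbb R}(0)$. Shrinking $I_h$ further to $J$ can only decrease $A$. So
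$$\log\rho\le-\frac12\int_0^h\frac{d\epsilon}{1-2\epsilon}=\frac14\log(1-2h).\qquad∎$$

To prove the proposition, replace each shock density $f$ by the normalization of $e^{-\epsilon y^2}P_\epsilon f$. These densities are log-concave and converge to $f$ in $L^1((1+|y|)dy)$. Both sides of (7) converge, so we may assume the shock densities are smooth and positive, with Gaussian tails.

Define
$$m_j(q,\theta)=\frac{\mathbf E_q[Q_je^{\theta Q_j}\mid\text{current at }j]}{\mathbf E_q[e^{\theta Q_j}\mid\text{current at }j]},\qquad L_j(q)=\sup_\theta\,\partial_qm_j(q,\theta),$$
so that $L_0=1$. Let $p$ be the density of $Q_j$ among loans current at $j-1$, and let $s=\partial_q\log p$. By Section 2.2, $s$ is nondecreasing.

The derivative $\partial_qm_j(q,\theta)$ is the covariance of $s(Y)$ and $Y$ under the $\theta$-tilt of $p$ on $J_j$. By independence of $\varepsilon_j$, the $\theta'$-tilt of $p$ on $\mathbb R$ has mean $m_{j-1}(q,\theta')$ plus a term free of $q$. The covariance under that tilt is thus $\partial_qm_{j-1}(q,\theta')$. Lemma 5 gives
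$$L_j(q)\le\big[1-2\min\{\lambda_q^{01}(j),\lambda_q^{02}(j)\}\big]^{1/4}L_{j-1}(q).$$
For $q\in[q_a,q_b]$ we have $\lambda_q^{01}\ge\lambda_b^{01}$ and $\lambda_q^{02}\ge\lambda_a^{02}$. Iterate over $j$, take $\theta=0$, and integrate over $q$ to obtain (7). ∎

### B.6 Proof of Lemma 1

For one loan, consider the residuals
$$\mathbf 1_{\text{at risk at }j}\,\{\mathbf 1_{\text{exit by cause }i\text{ at }j}-\lambda^{0i}(j)\},\qquad i=1,2 .$$
They are martingale differences in $j$, with multinomial conditional covariance. By the central limit theorem, the pairs of estimated hazards are asymptotically normal and independent across ages. This is the joint version of Proposition 1 of Lautier et al. (2022).

By the delta method, $2\sqrt{\hat\lambda^{01}\hat\lambda^{02}}$ has asymptotic variance $(\lambda^{01}+\lambda^{02}-4\lambda^{01}\lambda^{02})/N_j$, which is positive. Hence $\Pr\{\Gamma^+(x)<\Gamma(x)\}\to\alpha$ at each observed age, where $\Gamma$ is restricted to observed ages.

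By (6) and the monotonicity of $\Gamma$, the event $\hat x<x_\epsilon$ requires $\Gamma(\hat x)^2>\epsilon$. Let $x^*$ be the last observed age with $\Gamma(x^*)^2>\epsilon$; if there is none, the event is empty. On that event $\hat x\le x^*$, so $\Gamma^+(x^*)<\Gamma(x^*)$. This has limiting probability $\alpha$. ∎

## References

Aalen, O. O., and H. K. Gjessing, 2001, Understanding the shape of the hazard rate: A process point of view, *Statistical Science* 16, 1–22.

Andrews, B., and J. Clutterbuck, 2011, Proof of the fundamental gap conjecture, *Journal of the American Mathematical Society* 24, 899–916.

Black, F., and J. C. Cox, 1976, Valuing corporate securities: Some effects of bond indenture provisions, *Journal of Finance* 31, 351–367.

Borell, C., 2003, The Ehrhard inequality, *Comptes Rendus Mathématique* 337, 663–666.

Champagnat, N., E. Strickler, and D. Villemonais, 2023, Uniform Wasserstein convergence of penalized Markov processes, arXiv:2306.16051.

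Champagnat, N., and D. Villemonais, 2016, Exponential convergence to quasi-stationary distribution and Q-process, *Probability Theory and Related Fields* 164, 243–283.

Conforti, G., 2023, Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges, arXiv:2301.00083.

Del Moral, P., and D. Villemonais, 2018, Exponential mixing properties for time inhomogeneous diffusion processes with killing, *Bernoulli* 24, 1010–1032.

Deng, Y., J. M. Quigley, and R. Van Order, 2000, Mortgage terminations, heterogeneity and the exercise of mortgage options, *Econometrica* 68, 275–307.

Ehrhard, A., 1983, Symétrisation dans l'espace de Gauss, *Mathematica Scandinavica* 53, 281–301.

Karlin, S., 1968, *Total Positivity*, Vol. I (Stanford University Press).

Lautier, J. P., V. Pozdnyakov, and J. Yan, 2022, On the convergence of credit risk in current consumer automobile loans, arXiv:2211.09176.

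Olkin, I., and L. J. Savage, 1970, A generalized unimodality, *Journal of Applied Probability* 7, 21–34.

Prékopa, A., 1973, On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum* 34, 335–343.

Sampford, M. R., 1953, Some inequalities on Mill's ratio and related functions, *Annals of Mathematical Statistics* 24, 130–132.

Vaupel, J. W., K. G. Manton, and E. Stallard, 1979, The impact of heterogeneity in individual frailty on the dynamics of mortality, *Demography* 16, 439–454.

Whiteley, N., 2017, Dimension-free Wasserstein contraction of nonlinear filters, arXiv:1708.01582.
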